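# No Substitute for Predictions: A Black-Box Separation of Offline and Random-Order Private Query Answering

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning-augmented systems such as LAPRAS answer a stream of linear queries under differential privacy (DP) by running an offline mechanism on the predicted queries and adding independent noise to the remaining $B$. The stream is assumed to arrive in random order, so one may hope to learn the workload from the stream and dispense with predictions. We prove that no efficient black-box use of the offline mechanism achieves this. For every private curator with polynomially bounded access to the queries and the offline mechanism, there is a family of counting queries with two properties. The offline mechanism answers every workload on $n$ records with error $o(n)$, and the curator has error $\Omega(n)$ on $n^2\,\mathrm{polylog}(n)$ unpredicted queries in uniformly random order. Independent noise matches this number of queries up to logarithmic factors. For $[0,1]$-valued queries, the error can be $O(\log^2B)$ offline and $B^{\Omega(1)}$ online. For adversarial order, we remove the black-box restriction, assuming one-way functions.

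## 1. Introduction

Many of the most accurate tools for private analytics are *offline*. They receive a whole workload and correlate their noise across it, as the Matrix Mechanism (Li et al., 2010) and HDMM (McKenna et al., 2018) do. A deployed database is *online*: it must answer each query before it sees the next.

LAPRAS (Mundra et al., 2026) connects the two settings through **predictions**. It runs an offline mechanism once on a predicted set $\mathrm P$, and it adds independent noise to the $B$ queries outside $\mathrm P$. The design does not depend on how the offline mechanism works, and its online stage never scans the data universe. The drawback is that unpredicted queries gain nothing from the offline mechanism. Even with tight privacy accounting, each has error about $\sqrt B$.

It is natural to suspect that this loss is avoidable. LAPRAS assumes a uniformly random arrival order, so the past of the stream is a representative sample of its future. The exponential online–offline separation of Bun et al. (2017) uses a carefully chosen order. Moreover, curators that scan the universe can match the offline Matrix Mechanism up to polylogarithmic factors (Nikolov et al., 2026; Nikolov & Tang, 2026). This leads to the question we study:

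> *In random order, can every offline private mechanism be efficiently turned into an online one, without predictions?*

We show that no black-box transformation does so. The curator in our lower bound may rerun the offline mechanism on any records and any queries, choose its coins, cache all results, and compute without limit. Only its final answers must be private, and only its total access to the queries and the mechanism is bounded. Our contributions are:

- **Separation in Random Order:** For every constant $c\ge3$ and every private black-box curator of cost $n^c$, there is a family of counting queries on which the curator has error $\Omega(n)$ after $n^2(\log n)^{O(c)}$ unpredicted queries. The offline mechanism has error $n/\ln n$ on every workload from the family (Corollary 4.2). In the worst case, therefore, LAPRAS with Gaussian accounting handles as many unpredicted queries as any polynomial-cost black-box design, up to logarithmic factors.

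- **Exponential Gap in Error:** For $[0,1]$-valued queries and black-box curators of cost $B^c$, the error can be $O(\log^2B)$ with a correct prediction and $B^{\Omega(1/c)}$ without one (Corollary 4.2).

- **Adversarial Arrivals:** If one-way functions exist, there is an explicit family of counting queries that is easy offline in polynomial time and easy online in exponential time. No polynomial-time private curator answers $O(n^2)$ of them accurately in adversarial order (Theorem 5.1).

The first two results are unconditional, but they concern transformations that must work for every offline mechanism. They do not rule out online versions of particular mechanisms.

## 2. Related Works

Bun et al. (2017) separated offline from online query release using prefix queries, in which each query reveals the answers to its predecessors. Their lower bound is information-theoretic. It needs records as long as the stream, and its proof needs the queries to arrive in sequence. On smaller universes, Private Multiplicative Weights (Hardt & Rothblum, 2010) answers exponentially many online queries. Nikolov et al. (2026) and Nikolov & Tang (2026) obtain polylogarithmic competitive ratios against the best offline factorization. The latter also prove a nearly $\sqrt{\log|U|}$ lower bound on the ratio over a universe $U$, using a binary-search order. These algorithms all read each query on the entire universe. CacheDP (Mazmudar et al., 2022) reuses earlier noisy answers, and our model permits arbitrary reuse.

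Cryptographic hardness of private query release goes back to Dwork et al. (2009). Ullman (2013) showed that $n^{2+o(1)}$ arbitrary counting queries are hard; see also Kowalczyk et al. (2016). Those instances are already hard offline, whereas ours must be easy offline for every workload. Bun (2020) gives a computational separation between private learning and non-private online learning, which is a different pair of problems.

Our notion of separation follows Impagliazzo & Rudich (1989). The privacy step of our proof is a Gaussian form of fingerprinting (Bun et al., 2014; Dwork et al., 2015). We combine it with the standard device of drawing a second sample from a posterior, and with finite-difference tests in the spirit of the polynomial method (Nisan & Szegedy, 1994). The new step is to show that a curator limited to fresh runs of the offline mechanism leaves a low-degree signature in its answers. Theorem 5.1 combines prefix queries, Ullman's encrypted fingerprinting codes, and key regression (Fu et al., 2006).

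## 3. Privacy Tools

A dataset $D$ is a multiset of records from a finite universe $U$. Two datasets are *neighbors* if one is obtained from the other by adding a record. A linear query is a map $q:U\to[0,1]$, with answer $q(D)=\sum_{h\in D}q(h)$. It is a *counting query* if its values lie in $\{0,1\}$. We write $|\cdot|$ for the Euclidean norm of a vector and $\Phi$ for the standard normal distribution function.

**Definition 3.1 (Differential Privacy).** A mechanism $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal A(D)\in O]\le e^\varepsilon\Pr[\mathcal A(D')\in O]+\delta$ for all neighbors $D,D'$ and all events $O$.

**Theorem 3.2 (Standard Mechanisms; Dwork & Roth, 2014).** Adding $\mathrm{Lap}(1/\varepsilon)$ noise to each coordinate of a function with $\ell_1$ sensitivity $1$ is $(\varepsilon,0)$-DP. For $\varepsilon<1$, adding $N(0,\sigma^2I)$ to a function with $\ell_2$ sensitivity $\Delta$ is $(\varepsilon,\delta)$-DP if $\sigma\ge\Delta\sqrt{2\ln(1.25/\delta)}/\varepsilon$. Privacy parameters add under composition and are preserved by post-processing.

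**Theorem 3.3 (Private Multiplicative Weights; Hardt & Rothblum, 2010).** There is a $(1,\delta)$-DP mechanism that answers $k$ online counting queries on at most $n$ records in time $\mathrm{poly}(n,k,|U|)$. With probability $0.99$, its maximum error is at most $\sqrt n\,(\log|U|)^{1/4}\,\mathrm{polylog}(n,k,1/\delta)$.

**Lemma 3.4 (Fingerprinting; Bun et al., 2017, Lemma 3.6).** Let $p$ be uniform on $[-1,1]$. Let $c\in\{\pm1\}^n$ have independent entries of mean $p$, with average $\bar c$. For every $F:\{\pm1\}^n\to[-1,1]$,
$$\mathbb E\Big[F(c)\sum_i(c_i-p)+2|F(c)-\bar c|\Big]\ge\frac13 .$$

**Definition 3.5 (Offline Instance).** An *instance* consists of linear queries $q_1,\dots,q_K$ and a function $\mathcal M(D,Q;\omega)$. The function returns an answer for each index in a nonempty set $Q\subseteq[K]$. The coin string $\omega$ has a known length, which depends on $|D|+|Q|$. The instance is *$(n,\alpha,\varepsilon_0,\delta_0)$-valid* if, for every $Q$ and uniformly random $\omega$:

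1. $\mathcal M(\cdot,Q;\omega)$ is $(\varepsilon_0,\delta_0)$-DP.
2. For every $D$ with $|D|\le n$, the maximum error is at most $\alpha n$ with probability at least $1-\delta_0$.

**Definition 3.6 (Black-Box Curator).** A *curator* knows $U$, all numerical parameters, a prediction $\mathrm P\subseteq[K]$, and a dataset $D$ with $|D|\le n$. It receives a stream of indices in $[K]$ and answers each before seeing the next. It accesses the instance through two calls, whose arguments it chooses freely:

- $\mathsf{Eval}(t,h)$ returns $q_t(h)$ and costs $1$.
- $\mathsf{Offline}(D',Q',\omega)$ returns $\mathcal M(D',Q';\omega)$ and costs $|D'|+|Q'|$.

All other computation is free. The curator has *cost $T$* if it never spends more than $T$ in total. It is *private* if its answers are $(1,\frac1{100n})$-DP for every valid instance and every fixed stream.

Our benchmark is LAPRAS with Gaussian accounting in place of basic composition. The calculation is standard.

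**Proposition 3.7 (Independent Noise).** Let $\varepsilon_0\le\frac12$ and $\delta_0\le\frac1{200n}$. On streams of length $S$ with $B$ unpredicted queries, there is a private curator that spends at most $n+|\mathrm P|+nB$. It has the offline error on predicted queries and expected error $O(\sqrt{B\log S\log n})$ on each of the others.

*Proof.* Call $\mathsf{Offline}$ once on $(D,\mathrm P)$. Divide the $b$-th unpredicted query by $\sqrt{b(1+\ln S)}$. The scaled queries have joint $\ell_2$ sensitivity at most $1$. Answer them by the Gaussian mechanism with parameters $(\frac12,\frac1{200n})$, and undo the scaling. ∎

## 4. The Random-Order Separation

**Theorem 4.1 (Main Theorem).** There is an absolute constant $C$ with the following property. Let $n,m,B,T$ be positive integers and let $G\in\{0,\dots,T\}$. Let $\alpha,\varepsilon_0\in(0,1]$ and $\lambda\ge\max(3,\ln T)$. Put $\delta_0=e^{-\lambda}$ and $\Gamma=\lambda/(\alpha\varepsilon_0)$, and suppose that
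$$n\ge C\Gamma,\qquad m\ge Cn^2\lambda,\qquad m\,\Gamma^{C\ln T/\ln m}\le B\le T. \tag{1}$$
Let $|U|=T^4$, $K=T^3$ and $\mathrm P=[G]$. For every private curator of cost $T$, there are an $(n,\alpha,\varepsilon_0,\delta_0)$-valid instance, a dataset of $n$ records, and a set of $B$ queries outside $\mathrm P$ such that the following holds.

When these $B$ queries and those of $\mathrm P$ arrive in uniformly random order, the mean absolute error on the $B$ queries exceeds $n/100$ with probability at least $0.9$.

If also $n\ge C\Gamma^3$, the instance can be taken to consist of counting queries.

**Corollary 4.2.** Fix an integer $c\ge3$. For large $n$ and $B$, the conclusion of Theorem 4.1 holds in the following settings.

1. *Counting queries.* We have $\alpha=\varepsilon_0=1/\ln n$, $\delta_0=n^{-\ln n}$, $T=n^c$ and $B=n^2(\log n)^{O(c)}$. More generally, $B=n^{2+o(1)}$ suffices whenever $T\ge n^3$ and $\ln T=o(\ln^2n/\ln\ln n)$.
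2. *$[0,1]$-valued queries.* We have $\varepsilon_0=\frac12$, $\delta_0=B^{-\ln B}$ and $T=B^c$. The offline error is $\alpha n=O(\log^2B)$, and the online error is more than $n/100=B^{\Omega(1/c)}$.

*Proof.* For part 1, take $\lambda=\ln^2n$ and $m=\lceil Cn^2\lambda\rceil$, so that $\Gamma=\ln^4n$. For part 2, take $\lambda=\ln^2B$, $m=\lceil\sqrt B\rceil$, $n=\lfloor B^{1/(8Cc)}\rfloor$ and $\alpha=2C\lambda/n$, so that $\Gamma=n/C$. In both cases (1) holds. ∎

The obstacle is cost alone. A single call on all $K$ queries would answer every stream with the offline error.

The instance hides each record at a point near an unknown center $u\in\mathbb R^m$. Each query is a smooth random function on $\mathbb R^m$. The offline mechanism draws one private point $\theta$ near $u$ and evaluates the whole workload there.

An online curator cannot evaluate a new query at an old $\theta$, because every new call draws a new point. Over a long stream, these fresh draws average out and expose $u$. The curator may try to imitate a fixed displacement by reweighting many draws, even with negative weights. However, a draw moves by only about $m^{-1/2}$ in any fixed direction. As a result, $T$ draws can supply only a polynomial correction of degree $O(\ln T/\ln m)$, while a displacement requires an exponential one.

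### 4.1. The Hard Instance

Let $C_0$ be a large absolute constant, and choose $C$ large in terms of $C_0$. By (1), the parameters $n,m,B,T,\lambda$ are then large, and $n^2\le m\le T\le e^\lambda$. Set
$$\beta=(C_0\Gamma)^{-3},\quad \rho=\beta^2,\quad \sigma=\frac\beta{\sqrt m},\quad \gamma=4\sqrt{\frac\lambda m},\quad r=40n\gamma\rho,\quad J=\lceil C_0^2\Gamma^2\rceil .$$
Condition (1) gives $40n\gamma\le1$, so $r\le\rho$. Sample the following independently:

- distinct, uniformly random *live* records $h_1,\dots,h_n\in U$;
- a center $u\sim N(0,\frac{\rho^2}mI_m)$ and offsets $z_1,\dots,z_n\sim N(0,\frac{r^2}mI_m)$;
- continuous centered Gaussian fields $g_1,\dots,g_K$ on $\mathbb R^m$, with covariance $\kappa(y,y')=e^{-|y-y'|^2/2}$.

Record $h_i$ has *location* $x_i=u+z_i$. Every query is zero on records that are not live. The hard dataset is $D^*=\{h_1,\dots,h_n\}$.

#### 4.1.1. Real-Valued Queries

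Define $q_t(h_i)=\Phi(g_t(x_i))$.

> **Algorithm 1: Offline mechanism on $(D,Q)$**
>
> 1. Let $\nu_i$ be the multiplicity of $h_i$ in $D$. Set $\nu\gets\sum_i\nu_i$ and $\hat\nu\gets\nu+\mathrm{Lap}(4/\varepsilon_0)$.
> 2. If $\nu<\alpha n/4$ or $\hat\nu\le\alpha n/2$, answer $0$ to every query and stop.
> 3. Set $\theta\gets\frac1\nu\sum_i\nu_ix_i+\xi$, where $\xi\sim N(0,\sigma^2I_m)$.
> 4. For each $t\in Q$, set $p_t\gets\Phi(g_t(\theta)+\beta\chi_t)$, with independent $\chi_t\sim N(0,1)$.
> 5. Answer query $t$ with $\hat\nu p_t$, rounded to the nearest integer in $[0,n]$.

Lines 1 and 2 are a propose-test-release step (Dwork & Lei, 2009). To define $\mathcal M$, let $\omega$ have $\lceil40\lambda(|D|+|Q|)\rceil$ bits. For each triple $(D,Q,\omega)$, run Algorithm 1 independently and store the result as $\mathcal M(D,Q;\omega)$. Thus a call on a new triple is a fresh run, even if the curator reuses its coins.

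#### 4.1.2. Counting Queries

Give $h_i$ the threshold $\vartheta_i=(i\bmod J)/J$, and define $q_t(h_i)=\mathbf 1[\Phi(g_t(x_i))>\vartheta_i]$. Let $L=\lceil C_0\Gamma\rceil$. Replace line 5 of Algorithm 1 by the following steps.

- For each of the $J$ thresholds $\vartheta$, set $\hat\nu_\vartheta\gets\sum_{i:\vartheta_i=\vartheta}\min(\nu_i,L)+\mathrm{Lap}(4/\varepsilon_0)$.
- For each $i$ with $\nu_i>L$, set $\hat e_i\gets\nu_i-L+\mathrm{Lap}(4/\varepsilon_0)$. Discard $i$ if $\hat e_i\le1+16\lambda/\varepsilon_0$. This is the thresholded histogram of Korolova et al. (2009).
- Answer $t$ with $\sum_\vartheta\hat\nu_\vartheta\mathbf 1[p_t>\vartheta]+\sum_{i\text{ kept}}\hat e_i\,q_t(h_i)$, rounded as before.

In both versions, a reply involves $x_i$ only if the call names $h_i$. It involves $g_t$ only if the call names $t$, and then only through the values $g_t(x_i)$ and one noisy reading $g_t(\theta)+\beta\chi_t$.

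### 4.2. Theoretical Analysis

The proof of the first lemma is in Appendix A.

**Lemma 4.3 (Offline Privacy and Utility).** In both versions, the following hold together with probability at least $1-e^{-2\lambda}$. The instance is $(n,\alpha,\varepsilon_0,\delta_0)$-valid, and
$$|q_t(D^*)/n-\Phi(g_t(u))|\le0.01\qquad\text{for all }t\in[K]. \tag{2}$$

Fix a private curator of cost $T$. Sample an instance, and independently choose the $B$ unpredicted queries uniformly from $[K]\setminus\mathrm P$, without repetition. Run the curator on $D^*$ with the stream in random order.

Let $t_1,\dots,t_B$ be the unpredicted queries in order of arrival. Let $a_b$ be the answer to $t_b$, divided by $n$ and clipped to $[0,1]$. Define the *profile* of the answers by
$$\psi(y)=\frac1B\sum_{b=1}^Ba_b\,g_{t_b}(y),\qquad |y|\le2 .$$
Accuracy will force $\psi(u)>0.1$, while privacy and bounded cost will force $|\psi(u)|<0.1$.

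Put $j=\lceil8\ln T/\ln m\rceil$, $s_k=k/(2j)$ and $V=\mathrm{span}(z_1,\dots,z_n)$. Set
$$\eta=13\cdot2^jC_2\sqrt{m/B}+4Tm^{-j/2},$$
where $C_2$ is an absolute constant fixed in the proof of Lemma 4.5.

**Definition 4.4 (Fit).** A point $u$ and a subspace $V$ *fit* $\psi$ if $|u|\le1$ and the following holds. For every $y$ with $|y|\le1$, every unit vector $v\perp V$ and every $k\in\{0,\dots,j\}$, writing $\tau=\langle u-y,v\rangle$,
$$\Big|\sum_{l=0}^j(-1)^{j-l}\binom jl\exp\!\big(\tfrac12s_{k+l}^2-\tau s_{k+l}\big)\,\psi(y+s_{k+l}v)\Big|\le\eta. \tag{3}$$

Informally, along each line orthogonal to $V$, the profile looks like a polynomial of degree less than $j$ times a Gaussian centered at the point nearest to $u$.

**Lemma 4.5 (Online Signature).** The true pair $(u,V)$ fits $\psi$ with probability at least $0.98$.

*Proof.* We sample each entry of $\mathcal M$ when it is first requested.

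**Freshness.** Call $b$ *fresh* if no call names $t_b$ before it arrives. Given the past, $t_b$ is uniform on at least $K-2T$ indices, and at most $T$ indices have been named. Hence every $b$ is fresh, except with probability at most $BT/(K-2T)\le2/T$.

Let $\mathcal F_{b-1}$ be generated by $u$, the offsets, the live records, the whole stream, the fields $g_{t_1},\dots,g_{t_{b-1}}$, and the history of the run before $t_b$ arrives. Freshness of $b$ is determined by $\mathcal F_{b-1}$. If $b$ is fresh, then $g_{t_b}$ has not been used, so it has its original law given $\mathcal F_{b-1}$ and all the other fields. Define
$$Y_b(y)=\mathbf 1[b\text{ fresh}]\,a_b\,g_{t_b}(y),\qquad \phi_b(y)=\mathbb E[Y_b(y)\mid\mathcal F_{b-1}].$$

**Concentration.** The increment $g_t(y)-g_t(y')$ is Gaussian with variance at most $|y-y'|^2$, and $|a_b|\le1$. Given $\mathcal F_{b-1}$, the centered process $Y_b-\phi_b$ therefore has increments of subgaussian norm $O(|y-y'|)$. Its value at $0$ has subgaussian norm $O(1)$.

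Multiplying conditional moment generating functions, the average $\frac1B\sum_b(Y_b-\phi_b)$ satisfies the same bounds divided by $\sqrt B$. Dudley's inequality (Vershynin, 2018, Theorem 8.1.3) bounds its expected supremum in absolute value over the ball of radius $2$ by $O(\sqrt{m/B})$. By Markov's inequality, there is an absolute constant $C_2$ such that, with probability at least $0.99$,
$$\sup_{|y|\le2}\Big|\frac1B\sum_b\big(Y_b(y)-\phi_b(y)\big)\Big|\le C_2\sqrt{m/B}. \tag{4}$$

**Conditional means.** Condition on $\mathcal F_{b-1}$ with $b$ fresh, and write $g=g_{t_b}$. Fix any $y,v,k$ as in Definition 4.4. Let $\Lambda$ be the linear functional inside the absolute value in (3), and put $Z=\Lambda(g)$. Then $\Lambda(\phi_b)=\mathbb E[a_bZ]$.

For a point $\theta$, let $\zeta=\langle\theta-u,v\rangle$. Expanding the square gives $e^{s^2/2-\tau s}\kappa(\theta,y+sv)=\kappa(\theta,y)e^{s\zeta}$. Hence
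$$f(\theta):=\mathrm{Cov}(Z,g(\theta))=\kappa(\theta,y)\,e^{s_k\zeta}\big(e^{\zeta/(2j)}-1\big)^j .$$
Since $v\perp V$, we have $f(x_i)=0$ for all $i$. For a point $\theta$ drawn in line 3 of Algorithm 1, we have $\zeta=\langle\xi,v\rangle\sim N(0,\sigma^2)$, whichever dataset was submitted. By Cauchy–Schwarz,
$$\mathbb E|f(\theta)|\le\mathbb E\Big[e^{|\zeta|}\Big(\frac{|\zeta|}{2j}\Big)^j\Big]\le(2e^{2\sigma^2})^{1/2}\Big(\frac{\sigma\sqrt{2j}}{2j}\Big)^j\le4\sigma^j .$$

We may assume $\mathrm{Var}(Z)>0$. Write $g=g^\circ+Zf/\mathrm{Var}(Z)$, where $g^\circ$ is independent of $Z$. Fix $g^\circ$ and the other fields, and let $A(z)$ be the mean of $a_b$ when $Z=z$.

Couple the runs with $Z=z$ and $Z=0$, call by call, until $t_b$ is answered. The values $g(x_i)$ agree in the two runs. In each new $\mathsf{Offline}$ call, use the same $\theta$ and the same noise for everything except the reading of $g$. The two readings are Gaussians of variance $\beta^2$ whose means differ by $|zf(\theta)|/\mathrm{Var}(Z)$. They can thus be made equal except with probability at most $4\sigma^j|z|/(\beta\,\mathrm{Var}(Z))$.

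There are at most $T$ calls, so
$$|A(z)-A(0)|\le\frac{4T\sigma^j|z|}{\beta\,\mathrm{Var}(Z)} .$$
Since $\mathbb E[A(0)Z]=0$, it follows that
$$|\Lambda(\phi_b)|=\big|\mathbb E[(A(Z)-A(0))Z]\big|\le4T\sigma^j/\beta\le4Tm^{-j/2}. \tag{5}$$
This bound holds for all $y,v,k$ at once. It is trivial when $b$ is not fresh.

**Combining the bounds.** We have $|u|\le1$ except with probability $e^{-m/2}$. In that case $|\tau|\le2$, so the absolute values of the coefficients of $\Lambda$ sum to at most $e^{5/2}2^j\le13\cdot2^j$. When every $b$ is fresh, $\psi=\frac1B\sum_bY_b$, and (4) and (5) give (3). ∎

**Lemma 4.6 (Two Fits).** Suppose that $(u,V)$ and $(u',V')$ both fit $\psi$, and that $\tau=\mathrm{dist}(u'-u,\,V+V')$ lies in $[\rho/2,1]$. Then $|\psi(u)|<0.1$.

*Proof.* Let $v$ be the unit vector along the component of $u'-u$ orthogonal to $V+V'$. Then $\langle u'-u,v\rangle=\tau$. Put $F_k=e^{s_k^2/2}\psi(u+s_kv)$ for $0\le k\le2j$. Let $E$ be the shift $(EF)_k=F_{k+1}$, and let $\mu=e^{\tau/(2j)}<2$.

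Apply (3) to each of the two pairs, with $y=u$. For $0\le k\le j$, this gives
$$|((E-1)^jF)_k|\le\eta,\qquad|((E-\mu)^jF)_k|\le\mu^{k+j}\eta\le3\eta .$$
Now expand $(\mu-1)^{2j}=\big((E-1)-(E-\mu)\big)^{2j}$ into $4^j$ products. Each product contains $(E-1)^j$ or $(E-\mu)^j$. Its other $j$ factors form a polynomial in $E$ of degree $j$, whose coefficients have absolute sum at most $3^j$. Hence $(\mu-1)^{2j}|F_0|\le3\cdot12^j\eta$. As $\mu-1\ge\rho/(4j)$,
$$|\psi(u)|\le3\eta\,(14j/\rho)^{2j}.$$

It remains to insert the parameters. We have $j\le9\ln T/\ln m\le\Gamma$. So $14j/\rho\le\Gamma^{C_3}$, for a constant $C_3$ that depends only on $C_0$. The last condition in (1) implies both $\sqrt{m/B}\le\Gamma^{-Cj/18}$ and $\Gamma^C\le m$.

For large $C$, the first term of $\eta$ therefore contributes less than $0.05$. The second contributes at most $12Tm^{-j/2}\Gamma^{2C_3j}\le12Tm^{-j/4}\le12/T<0.05$. ∎

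To obtain a second fit, draw $(u',z')$ from the conditional law of $(u,z)$ given $\psi$, using fresh randomness. Put $V'=\mathrm{span}(z'_1,\dots,z'_n)$. Then $(\psi,u',z')$ has the same law as $(\psi,u,z)$, and the pairs $(u,z)$ and $(u',z')$ are exchangeable. The next lemma is the only place where we use the curator's privacy.

**Lemma 4.7 (Privacy Separates the Fits).** With probability at least $0.96$, we have $\rho/2\le\mathrm{dist}(u'-u,\,V+V')\le1$.

*Proof.* By Gaussian concentration, $|u|,|u'|\in[0.9\rho,1.1\rho]$ and all $|z_i|,|z'_i|\in[0.9r,1.1r]$, except with probability $0.001$.

**Offsets.** Let $\mathcal E_i$ be the event that $|\langle z_i,y\rangle|>\gamma r|y|$ for some $y$ among $u$, $u'$, the other offsets $z_l$, and $z'_1,\dots,z'_n$.

Once the sampled instance, its hidden variables and the stream are fixed, $(u',z')$ is a post-processing of the answers. Let $\Pr_{-i}$ denote the experiment that runs the curator on $D^*\setminus\{h_i\}$ and applies the same post-processing. By privacy and Lemma 4.3,
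$$\Pr[\mathcal E_i]\le e\Pr\nolimits_{-i}[\mathcal E_i]+\frac1{100n}+e^{-2\lambda}.$$

In that experiment, stop the run if a call names $h_i$, and set the remaining answers to $0$. The replies before such a call do not depend on $h_i$, so the run is stopped with probability at most $T/(T^4-n)$. In the stopped experiment, $z_i$ is independent of all $2n+1$ vectors $y$. The Gaussian tail bound gives
$$\Pr\nolimits_{-i}[\mathcal E_i]\le2T^{-3}+2(2n+1)e^{-8\lambda}.$$
By exchangeability, the event obtained from $\mathcal E_i$ by swapping primed and unprimed vectors has the same probability as $\mathcal E_i$. So none of these $2n$ events occurs, except with probability $0.03$.

**Centers.** Let $w=\sum_iz_i-(r/\rho)^2u$. Its covariance with each $x_i=u+z_i$ is zero, so $w$ is independent of $(x_1,\dots,x_n)$. The profile depends on $(u,z)$ only through these locations. Hence $w$ is independent of $u'$.

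The vector $w$ is an isotropic Gaussian with variance at most $(n+1)r^2/m$ per coordinate. So $|\langle w,u'\rangle|\le n\gamma r|u'|$, except with probability $2e^{-8\lambda}$. Together with the bounds on $\langle z_i,u'\rangle$, this gives
$$|\langle u,u'\rangle|\le(\rho/r)^2\cdot2n\gamma r|u'|=\rho|u'|/20 .$$

**Distance.** Normalize the $2n$ vectors $z_i,z'_i$. Their pairwise inner products, and their inner products with $\hat u=u/|u|$, are at most $\gamma/0.9\le1/(36n)$ in absolute value. By Gershgorin's theorem, their Gram matrix has least eigenvalue at least $\frac12$.

Let $\Pi$ be the orthogonal projection onto $V+V'$. Then $|\Pi\hat u|^2\le4n/(36n)^2$, so $|\Pi\hat u|\le0.06$. Therefore
$$|(I-\Pi)(u-u')|\ge\langle u-u',\hat u\rangle-|u-u'|\,|\Pi\hat u|\ge0.9\rho-0.07\rho-0.14\rho\ge\rho/2 .$$
The distance is also at most $|u|+|u'|\le1$. ∎

*Proof of Theorem 4.1.* The values $X_b=g_{t_b}(u)$ are independent standard Gaussians, and $\mathbb E[X_b\Phi(X_b)]=1/(2\sqrt\pi)>0.28$. With probability at least $0.99$,
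$$\frac1B\sum_bX_b\Phi(X_b)\ge0.27\qquad\text{and}\qquad\frac1B\sum_bX_b^2\le1.1 .$$
Suppose also that (2) holds and that the mean absolute error is at most $n/100$. The numbers $|a_b-\Phi(X_b)|$ lie in $[0,1]$ and have mean at most $0.02$, so their mean square is at most $0.02$. By Cauchy–Schwarz,
$$\psi(u)\ge0.27-\sqrt{0.02\cdot1.1}>0.1 .$$

On the other hand, by Lemma 4.5, each of $(u,V)$ and $(u',V')$ fits $\psi$ with probability at least $0.98$. Lemmas 4.6 and 4.7 then give $|\psi(u)|<0.1$ with probability at least $0.92$.

So the probability that (2) holds and the error is at most $n/100$ is at most $0.09$. The event of Lemma 4.3 has probability at least $0.99$. By averaging, there are a valid instance and a set of $B$ queries for which the error is at most $n/100$ with probability below $0.1$, over the order and the curator's coins. ∎

## 5. Adversarial Arrivals

Mundra et al. (2026) list adversarial arrival orders as future work. For such orders, we obtain a separation in which the queries and the offline mechanism are explicit polynomial-time programs.

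**Theorem 5.1.** Assume that there are one-way functions secure against polynomial-size circuits. For each $n$, there is a family of counting queries on records of $O(n^{1/10})$ bits, with descriptions and evaluation time of size $\mathrm{poly}(n)$, that has the following properties. Privacy here means $(1,\frac1{100n})$-DP on datasets of at most $n$ records.

1. A private offline mechanism answers any $k$ queries in time $\mathrm{poly}(n,k)$, with maximum error $\sqrt n\,\mathrm{polylog}(n,k)$ with probability $0.99$.
2. A private exponential-time online mechanism answers any $k$ queries with maximum error $n^{0.6}\,\mathrm{polylog}(n,k)$ with probability $0.99$.
3. For every private polynomial-time online mechanism and all large $n$, there are a dataset and a fixed stream of $B=10^4n^2$ queries on which the expected mean absolute error exceeds $n/24$.

*Proof.* **The family.** Let $d=\lceil n^{1/10}\rceil$, and let $\mathsf G:\{0,1\}^d\to\{0,1\}^{d+1}$ be a pseudorandom generator (Håstad et al., 1999). A record is a pair $(i,s)\in[n]\times\{0,1\}^d$. It defines states and key bits by $s_B=s$ and $(s_{t-1},k_t)=\mathsf G(s_t)$, for $t=B,\dots,1$.

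A query consists of a level $t\in[B]$ and a pair $(y_i,b_i)\in\{0,1\}^d\times\{0,1\}$ for each $i\in[n]$. It *matches* $(i,s)$ if $s_{t-1}=y_i$. Its value is $k_t\oplus b_i$ on a matching record and $0$ otherwise.

**Upper bounds.** Part 2 follows from Theorem 3.3. For part 1, fix a workload and a record $(i,s)$ that matches some query in it. Take a matching query of the highest level $t$.

Its string $y_i=s_{t-1}$ determines the record's value on all queries of lower level. One more bit, $k_t$, determines the values at level $t$. All queries of higher level have value $0$. Hence every record's vector of values lies in a list of at most $2nk+1$ vectors, which can be computed from the workload in polynomial time. Replace each record by its vector, and apply Theorem 3.3 with this list as the universe.

**Lower bound.** Give each $i\in[n]$ a record with an independent uniform seed, and write $s_{t,i}$ and $k_{t,i}$ for its states and key bits. For each $t\in[B]$, independently draw $p_t$ and $(c_{t,i})_i$ as in Lemma 3.4. The $t$-th query has level $t$, with $y_i=s_{t-1,i}$ and $b_i=k_{t,i}\oplus\mathbf 1[c_{t,i}=1]$.

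Rescale the $t$-th answer from $[0,n]$ to $[-1,1]$ and clip it, obtaining $a_t$. Let $Z_i=\sum_ta_t(c_{t,i}-p_t)$. Suppose that the expected mean absolute error is at most $n/24$. Apply Lemma 3.4 for each $t$, with all other randomness fixed. This gives $\sum_i\mathbb EZ_i\ge B/6$, so $\mathbb EZ_i>1600n$ for some $i$.

Let $\tilde Z_i$ be the same statistic when record $i$ is removed. Consider the cross term of $\mathbb E\tilde Z_i^2$ with indices $t'<t$. Up to step $t$, the mechanism's view depends on the seed of $i$ only through $(s_{t-1,i},k_{t,i})$. By a hybrid argument, this pair is computationally indistinguishable from uniform. Replacing it by a uniform pair thus changes the cross term negligibly.

After the replacement, the view is independent of $c_{t,i}$ given $p_t$ and the other code bits, so the cross term is zero. Therefore $\mathbb E\tilde Z_i^2\le4B+o(1)\le9B$. Since $|Z_i|\le2B$, integrating the privacy inequality over the events $\{Z_i>x\}$ gives
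$$\mathbb EZ_i\le e\,\mathbb E|\tilde Z_i|+\frac{2B}{100n}\le9\sqrt B+200n=1100n .$$
This is a contradiction. Averaging fixes the dataset and the stream. ∎

## 6. Conclusion

Random order is not a generic substitute for predictions. Against a worst-case offline mechanism, a polynomial-cost black-box curator answers no more unpredicted queries than independent noise does, up to logarithmic factors. Any general improvement must use more about the offline mechanism than its privacy and accuracy.

Two questions remain open. We do not know whether the random-order separation holds for explicit polynomial-time queries under a standard assumption. We also do not know whether its cost bound can be raised from quasi-polynomial to exponential.

## 7. Impact Statement

This work is theoretical. Its attacks use artificial instances and do not reveal a privacy flaw in LAPRAS or in any deployed system.

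## Appendix A. Theoretical Analysis

**Lemma A.1 (Flatness).** Fix $u\in\mathbb R^m$ and vectors $w_1,\dots,w_n$ of norm at most $R\le1$. Let $g$ be a continuous centered Gaussian field with covariance $\kappa$. For an absolute constant $C_1$, with probability at least $1-e^{-10\lambda}$,
$$|g(u+w)-g(u)|\le C_1R\sqrt\lambda\qquad\text{for all }w\in\mathrm{conv}(w_1,\dots,w_n).$$

*Proof.* Let $H_k\in(\mathbb R^m)^{\otimes k}$, for $k\ge0$, have independent standard Gaussian entries. Comparing covariances shows that $w\mapsto g(u+w)$ has the law of
$$e^{-|w|^2/2}\sum_{k\ge0}\frac{\langle H_k,w^{\otimes k}\rangle}{\sqrt{k!}} .$$
For $w$ in the convex hull, $\langle H_k,w^{\otimes k}\rangle$ is a convex combination of the $n^k$ variables $\langle H_k,w_{i_1}\otimes\dots\otimes w_{i_k}\rangle$. Each is a centered Gaussian of variance at most $R^{2k}$.

All these variables, for all $k$, are at most $R^k\sqrt{24(k+1)\lambda}$ in absolute value, except with probability $\sum_k2n^ke^{-12(k+1)\lambda}\le e^{-10\lambda}$. On that event,
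$$|g(u+w)-g(u)|\le\tfrac12R^2|H_0|+\sum_{k\ge1}R^k\sqrt{24(k+1)\lambda/k!}=O(R\sqrt\lambda).\qquad∎$$

*Proof of Lemma 4.3.* **Good instances.** Consider the following four events.

1. Every offset has $|z_i|\le2r$.
2. For all $t$ and $i$, we have $|g_t(x_i)-g_t(u)|\le1/(4J)$.
3. With probability at least $1-e^{-2\lambda}$ over $(\xi,\chi)$, the bound $|g_t(\bar x+\xi)+\beta\chi_t-g_t(u)|\le1/(4J)$ holds for all $t$ and all $\bar x\in\mathrm{conv}(x_1,\dots,x_n)$.
4. For every $(D,Q)$, the law of $\mathcal M(D,Q;\omega)$ under uniform $\omega$ is within total variation distance $\delta_0/8$ of the law of Algorithm 1.

Event 1 fails with probability at most $ne^{-m/2}$. Assume that it holds. For large $C_0$, we have $(4C_1+4)\beta\sqrt\lambda\le1/(4J)$. Apply Lemma A.1 with $w_i=z_i$ to each of the $K\le e^{3\lambda}$ fields. This shows that event 2 fails with probability at most $e^{-7\lambda}$.

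For event 3, we have $|\xi|\le2\beta$ and $\max_t|\chi_t|\le4\sqrt\lambda$, except with probability $e^{-m/2}+2e^{-5\lambda}$. Apply Lemma A.1 with $w_i=z_i+\xi$ and $R=4\beta$. The required bound then fails with probability at most $3e^{-5\lambda}$, jointly over the fields and $(\xi,\chi)$. By Markov's inequality, event 3 fails with probability at most $3e^{-3\lambda}$.

For event 4, there are at most $e^{5\lambda s}$ pairs $(D,Q)$ with $|D|+|Q|=s$. Each has at most $e^{\lambda s}$ possible outputs. The empirical law of at least $2^{40\lambda s}$ independent runs is at expected distance at most $e^{\lambda s/2}2^{-20\lambda s}$ from the true law. By Markov's inequality and a union bound, event 4 fails with probability at most
$$\sum_{s\ge1}8e^\lambda e^{5.5\lambda s}2^{-20\lambda s}\le e^{-3\lambda}.$$

All four events therefore hold with probability at least $1-e^{-2\lambda}$. We assume them from now on.

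**Privacy.** Since $n\ge C\Gamma$, we have $\alpha n\ge C\lambda$ and
$$\Pr[|\hat\nu-\nu|>\alpha n/8]=e^{-\alpha n\varepsilon_0/32}\le e^{-4\lambda}. \tag{6}$$
Take two neighbors. If one has $\nu<\alpha n/4$, then by (6) both return all zeros, except with probability $e^{-4\lambda}$.

Otherwise both have $\nu\ge\alpha n/4$, and their mean locations differ by at most $16r/(\alpha n)$. For large $C_0$,
$$\frac{16r}{\alpha n}\cdot\frac{4\sqrt{2\ln(20/\delta_0)}}{\varepsilon_0}\le\frac{20480\,\rho\Gamma}{\sqrt m}\le\sigma .$$
So releasing $\theta$ costs $(\varepsilon_0/4,\delta_0/16)$. Releasing $\hat\nu$ costs $(\varepsilon_0/4,0)$.

The counting version makes two more releases. The vector $(\hat\nu_\vartheta)$ costs $(\varepsilon_0/4,0)$. The thresholded histogram costs $(\varepsilon_0/4,e^{-4\lambda})$, because an index with $\nu_i=L+1$ is kept with probability at most $e^{-4\lambda}$.

The answers are a post-processing of these releases, so Algorithm 1 is $(\varepsilon_0,\delta_0/8)$-DP in both versions. By event 4, $\mathcal M$ is $(\varepsilon_0,(2+e)\delta_0/8)$-DP, and hence $(\varepsilon_0,\delta_0)$-DP.

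**Utility.** Let $|D|\le n$. Assume that $|\hat\nu-\nu|\le\alpha n/8$ and that the bound in event 3 holds. If the algorithm stops at line 2, then $\nu\le5\alpha n/8$, and the error is at most $\nu$. Otherwise, $p_t$ and all the values $\Phi(g_t(x_i))$ lie within $1/(4J)$ of $\Phi(g_t(u))$.

In the real-valued version, the error is then at most $\alpha n/8+n/(2J)+1\le\alpha n$.

In the counting version, assume also that all the additional Laplace variables are at most $16\lambda/\varepsilon_0=16\alpha\Gamma$ in absolute value. This fails with probability at most $(J+n)e^{-4\lambda}\le2e^{-3\lambda}$. Apart from rounding, there are three sources of error.

- The indicator $\mathbf 1[p_t>\vartheta_i]$ can differ from $q_t(h_i)$ for only one threshold value. This contributes at most $L\lceil n/J\rceil\le4\alpha n/C_0$.
- The noise in $(\hat\nu_\vartheta)$ contributes at most $16J\alpha\Gamma\le\alpha n/8$, since $n\ge C\Gamma^3$.
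- At most $n/L$ indices have $\nu_i>L$, and each contributes at most $33\alpha\Gamma$. Their total is at most $33\alpha n/C_0$.

With rounding, the sum is at most $\alpha n$. In both versions, after accounting for event 4, the failure probability is at most $e^{-4\lambda}+e^{-2\lambda}+2e^{-3\lambda}+\delta_0/8\le\delta_0$.

**Answers on $D^*$.** In the real-valued version, (2) follows directly from event 2. In the counting version, for every $p\in[0,1]$, the fraction of indices with $\vartheta_i<p$ is within $1/J+J/n$ of $p$. Event 2 then bounds the left side of (2) by $2/J+J/n\le0.01$. ∎
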